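# Exact Asymptotics of Polynomial Approximation for Norm-Constrained Linear Problems on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear functional over a ball of $L^q(\Omega)$, $1<q\le\infty$, under finitely many linear equality constraints, and replace the unknown by a polynomial of degree $n$. Here $\Omega\subset\mathbb R^d$ is any bounded Lipschitz open set. We assume strict feasibility, and linearly independent data that are smooth up to the boundary ($C^2$ if $q=\infty$, $C^\infty$ otherwise). We prove that the error in the optimal value, multiplied by $n^{1+q'}$ with $q'=q/(q-1)$, has a finite limit, and we identify it. The limit involves a constant depending only on $q$ and a surface integral in the Bernstein metric of $\Omega$. For $q=\infty$ the constant is $2\pi^2/3$. The switching surface may be singular or run along the boundary, and the multipliers need not be unique.

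## Introduction: how fast does the finite reach the infinite?

Consider a functional problem and its restriction to the space $\pi^n$ of polynomials of total degree at most $n$:

$$
\begin{array}{lcl}
F^{q,*}=\inf\int_\Omega \gamma f &\qquad& P_n^{q,*}=\inf\int_\Omega \gamma p\\[2pt]
\int_\Omega a_if=b_i\quad(i=1,\dots,L) && \int_\Omega a_ip=b_i\quad(i=1,\dots,L)\\[2pt]
\|f\|_q\le M,\quad f\in L^q(\Omega) && \|p\|_q\le M,\quad p\in\pi^n .
\end{array}
$$

**Motivation.** The problem on the left models continuous supply and allocation problems. The one on the right is a finite convex program, whose degree has to be chosen from an estimate of $P_n^{q,*}-F^{q,*}$.

**Earlier work.** Devolder, Glineur and Nesterov [1, 2] proposed this scheme. For $\Omega=(-1,1)$, the main theorem of [1] bounds the error by a multiple of $\operatorname{dist}_{L^q}(f^*,\pi^n)$, where $f^*$ is an optimal solution, with a gain when $q=2$. For $q=\infty$ the solution usually jumps between $-M$ and $M$, so that this bound does not tend to zero. Improving it is the first open question in [1]. Mohajerin Esfahani, Sutter, Kuhn and Lygeros [3, Theorem 3.3] give upper bounds for general subspaces in terms of the projection residual of $f^*$. These results do not determine the leading term of the error.

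**Result.** Let $1<q\le\infty$ and $r=q'$. On a bounded Lipschitz open set, for smooth, linearly independent and strictly feasible data (H.1–H.3 below), we prove

$$
\lim_{n\to\infty}n^{1+r}\big(P_n^{q,*}-F^{q,*}\big)
=M\,C_q\,\max_{\lambda\in\Lambda}\ \|g_\lambda\|_r^{1-r}\!\!\int_{\Omega\cap\{g_\lambda=0,\ \nabla g_\lambda\ne0\}}\!\!\frac{\beta^*(x,\nabla g_\lambda)^{1+r}}{|\nabla g_\lambda|}\,d\mathcal H^{d-1}.
\tag{1}
$$

Here $\Lambda$ is the set of optimal multipliers, $g_\lambda=\gamma-\sum_i\lambda_ia_i$, and $\beta^*$ is the norm dual to the best constant in Bernstein's inequality on $\overline\Omega$. The constant $C_q$ is positive unless $r$ is an even integer, and $C_\infty=2\pi^2/3$.

**Borrowed ideas.** Passing from polynomials to entire functions of exponential type goes back to Bernstein. See Ganzburg [4] for general limit theorems, and Colbrook and Drysdale [5] for a version with a convexity constraint. The metric $\beta$ is studied in [6, 7]. The optimal profile for $q=\infty$ is Vaaler's function [8], and its optimality follows from the Poisson summation argument that is standard in that subject. We localize with fast decreasing polynomials [9] and compose with Chebyshev polynomials, in the spirit of [10]. The division of the proof into a lower bound and a matching construction follows the theory of phase transitions [11].

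**Outline.** Section 1 describes the problem, Section 2 removes the equality constraints, Section 3 proves (1), and Section 4 concludes.

## 1. Problem description

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a nonempty bounded open set with Lipschitz boundary. Put $K=\overline\Omega$ and fix $R$ with $|x|<R$ on $K$. Lebesgue norms are taken on $\Omega$ unless stated otherwise, and $\|\cdot\|_K$ is the maximum norm on $K$. Throughout, $1<q\le\infty$ and $1/q+1/r=1$.

### Hypotheses

- **H.1.** The functions $\gamma,a_1,\dots,a_L$ extend to functions in $C_c^\infty(\mathbb R^d)$. If $q=\infty$, extensions in $C_c^2(\mathbb R^d)$ suffice.
- **H.2.** These $L+1$ functions are linearly independent on $\Omega$.
- **H.3.** Some $\hat f$ satisfies the equality constraints and $\|\hat f\|_q<M$.

We fix the extensions and call their span $V$. Hypothesis H.2 excludes only redundant constraints and objectives that are constant on the feasible set. We write $\Lambda$ for the set of maximizers of the dual function

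$$D(\lambda)=\langle\lambda,b\rangle-M\|g_\lambda\|_r .$$

### The constant

Put

$$J(s)=|s|^{r-1}\operatorname{sgn}s,\qquad \phi(s,y)=\frac{|s|^r}{r}+\frac{|y|^q}{q}-sy .$$

If $q=\infty$, read $|y|^q/q$ as $0$ for $|y|\le1$ and as $+\infty$ otherwise. The function $\phi$ is nonnegative, is convex in $y$, and vanishes at $y=J(s)$. It satisfies

$$\phi(ts,J(t)y)=|t|^r\phi(s,y)\qquad(t\ne0).\tag{2}$$

For $q<\infty$, Young's inequality and convexity give

$$|y|^q\le C\big(\phi(s,y)+|s|^r\big),\qquad \phi(s,y)\le|y-J(s)|\,\big(|y|^{q-1}+|s|\big).\tag{3}$$

Let $\mathcal E$ be the set of entire functions of exponential type at most $1$ that are real and of polynomial growth on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, these are the real tempered distributions with Fourier transform supported in $[-1,1]$. Define

$$C_q=\inf_{H\in\mathcal E}\int_{\mathbb R}\phi(s,H(s))\,ds .$$

### The metric

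For $x\in\Omega$, let

$$\beta(x,v)=\sup_{n\ge1}\ \sup_{0\ne p\in\pi^n}\frac{|D_vp(x)|}{n\|p\|_K},\qquad \beta^*(x,\xi)=\max_{v\ne0}\frac{\langle\xi,v\rangle}{\beta(x,v)} .$$

Linear polynomials and Bernstein's inequality on a segment give $|v|/R\le\beta(x,v)\le|v|/\operatorname{dist}(x,\partial\Omega)$. Thus $\beta(x,\cdot)$ is a norm and $\beta^*(x,\xi)\le R|\xi|$. Finally, put

$$\Sigma(g)=\{x\in\mathbb R^d: g(x)=0,\ \nabla g(x)\ne0\},\qquad I(g)=\int_{\Sigma(g)\cap\Omega}\frac{\beta^*(x,\nabla g)^{1+r}}{|\nabla g|}\,d\mathcal H^{d-1}.$$

## 2. Dualizing the polynomial approximation

**Aim.** We reduce the error to a quantity that involves no equality constraints. Define

$$N_n(g)=\max_{p\in\pi^n,\ \|p\|_q\le1}\int_\Omega gp,\qquad G_n(g)=\min_{p\in\pi^n}\int_\Omega\phi(g,p).$$

Optimizing first over the norm of $p$ gives

$$rG_n(g)=\|g\|_r^r-N_n(g)^r.\tag{4}$$

Polynomials of norm at most one are weak* dense in the unit ball of $L^q$. So the seminorms $N_n$ increase to $\|\cdot\|_r$. By Dini's theorem they do so uniformly on bounded subsets of $V$.

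The next proposition uses the same duality as [3, Proposition 3.2 and Theorem 3.3].

**Proposition 1.** *Assume H.1–H.3. Then $\Lambda$ is nonempty and compact, and the polynomial problem is feasible for large $n$. There is a bounded sequence $(\lambda_n)$, with all its cluster points in $\Lambda$, such that for large $n$ and every $\lambda\in\Lambda$,*

$$M\big(\|g_\lambda\|_r-N_n(g_\lambda)\big)\le P_n^{q,*}-F^{q,*}\le M\big(\|g_{\lambda_n}\|_r-N_n(g_{\lambda_n})\big).\tag{5}$$

*Proof.* Put $D_n(\lambda)=\langle\lambda,b\rangle-MN_n(g_\lambda)$. The balls in the two problems are weak* compact, so the minimax theorem gives $F^{q,*}=\sup D$ and $P_n^{q,*}=\sup D_n$.

Write $a_\lambda=\sum\lambda_ia_i$. By H.3, $\langle\lambda,b\rangle\le\|\hat f\|_q\|a_\lambda\|_r$. There is $c>0$ such that $MN_n(a_\lambda)\ge(\|\hat f\|_q+c)\|a_\lambda\|_r$ for all $\lambda$ and all large $n$. Hence

$$D(\lambda)\le D_n(\lambda)\le M\|\gamma\|_r-c\|a_\lambda\|_r .$$

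By H.2, the functions $D$ and $D_n$ have maximizers, all in a fixed bounded set. Let $\lambda_n$ maximize $D_n$. Since $D_n\to D$ locally uniformly, the cluster points of $(\lambda_n)$ lie in $\Lambda$. The inequalities $D_n(\lambda)\le P_n^{q,*}$ and $D(\lambda_n)\le F^{q,*}$ give (5). ∎

## 3. Convergence of the optimal values

### 3.1 Sketch of the proof

By (4) and (5), it is enough to establish two facts.

- **STEP 1.** For $g\in V$, $\ \liminf n^{1+r}G_n(g)\ge C_qI(g)$.
- **STEP 2.** If $g_n\to g$ in $V$, then $\limsup n^{1+r}G_n(g_n)\le C_qI(g)$.

For the first, we magnify the best polynomial by a factor $n$ along lines that cross $\Sigma(g)$. For the second, we place a nearly optimal profile $H$ across $\Sigma(g)$, at the highest frequency that polynomials of degree $n$ can reproduce there.

### 3.2 Tools

Let $T_k$ be the Chebyshev polynomials. For $y\in\Omega$ put $w_y(z)=1-|z-y|^2/(4R^2)$, so that $0\le w_y\le1$ on $K$.

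**Lemma 2 (polynomials on $K$).**

*(a) For $n\ge1$, $p\in\pi^n$, $x\in K$ and $h\in\mathbb R^d$,*
$$\|\nabla p\|_K\le Cn^2\|p\|_K,\qquad \|p\|_K\le Cn^{2d}\|p\|_1,\qquad |p(x+h)|\le e^{Cn\sqrt{|h|}}\|p\|_K .$$

*(b) The functions $\beta$ and $\beta^*$ are continuous on $\Omega\times\mathbb R^d$.*

*(c) Let $y\in\Omega$, $|v|=1$ and $B>\beta(y,v)$. There is $\varepsilon>0$ such that, with $m=\lceil\varepsilon n\rceil$ and $n$ large,*
$$\|D_v^k(p\,w_y^m)\|_K\le(Bn)^k\|p\|_K\qquad(p\in\pi^n,\ 0\le k\le\sqrt n).$$

*Proof.* (a) Since $\Omega$ is Lipschitz, there is $\rho>0$ with the following property. For each $x\in K$, the set $K$ contains the convex hull $Q_x$ of $x$ and some closed ball of radius $\rho$.

Markov's inequality on the segments from $x$ to this ball gives the first bound. If $|p(x)|=\|p\|_K$, it follows that $|p|\ge\|p\|_K/2$ on a part of $Q_x$ of volume at least $cn^{-2d}$. This gives the second bound.

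The point $x+h$ lies in the dilate of $Q_x$ by the factor $1+|h|/\rho$ about the center of the ball. Chebyshev's inequality on a line through that center gives $|p(x+h)|\le T_n(1+2|h|/\rho)\|p\|_K$. This implies the third bound.

(b) Let $x,y\in\Omega$ be at distance at least $2\delta$ from $\partial\Omega$, and let $h=x-y$ satisfy $|h|<\delta$. Take $p\in\pi^n$ with $\|p\|_K\le1$, and put

$$P(z)=p(z+h)w_y(z)^m,\qquad m=\lceil C_\delta n\sqrt{|h|}\rceil .$$

For $|z-y|\le\delta$ we have $z+h\in K$. Elsewhere on $K$ we have $w_y^m\le e^{-m\delta^2/(4R^2)}$. So by (a), $\|P\|_K\le1$ for a suitable $C_\delta$. Since $D_vP(y)=D_vp(x)$, we obtain $|D_vp(x)|\le(n+2m)\beta(y,v)$.

Apply this to $T_k\circ p$. We have $|T_k'(p(x))|\ge k$ for infinitely many $k$. Letting $k\to\infty$ gives

$$\beta(x,v)\le(1+2C_\delta\sqrt{|h|})\,\beta(y,v).$$

The roles of $x$ and $y$ can be exchanged, and the claim follows for both norms.

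(c) By (b), choose $\varepsilon>0$ and a ball $U\subset\Omega$ centered at $y$ such that $(1+3\varepsilon)\beta(x,v)\le B$ on $U$. We can write $D_v^k(pw_y^m)=w_y^{m-k}p_k$, where $p_0=p$ and

$$p_{k+1}=(m-k)p_kD_vw_y+w_yD_vp_k .$$

For $k\le\sqrt n$, part (a) gives $\|p_k\|_K\le(Cn^2)^k\|p\|_K$. On $K\setminus U$, the factor $w_y^{m-k}$ is at most $e^{-cn}$. The desired bound therefore holds on $K\setminus U$ for large $n$ and all $k\le\sqrt n$.

On $U$, the definition of $\beta$ gives $|D_v^{k+1}(pw_y^m)|\le Bn\|D_v^k(pw_y^m)\|_K$. Induction on $k$ finishes the proof. ∎

We shall use the area formula in the following form. For $u\in C^1$, $|v|=1$ and Borel $f\ge0$,

$$\int_{v^\perp}\ \sum_{y\in\Sigma(u)\cap(z+\mathbb Rv)}f(y)\,dz=\int_{\Sigma(u)}f\,\frac{|D_vu|}{|\nabla u|}\,d\mathcal H^{d-1}.\tag{6}$$

**Lemma 3 (zero sets).**

*(a) For $u\in C_c^2(\mathbb R^d)$,*
$$2\int_{\Sigma(u)}|\nabla u|\,d\mathcal H^{d-1}=-\int_{\mathbb R^d}\operatorname{sgn}(u)\,\Delta u .$$
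*In particular, $I(g)<\infty$ for $g\in V$.*

*(b) Let $u_n\to u$ in $C^1(\mathbb R^d)$. Let $\chi\in C_c(\mathbb R^d)$, with $\nabla u\ne0$ on its support. If $\Theta\in L^1(\mathbb R)$ and $t_n\to\infty$, then*
$$t_n\int\chi\,\Theta(t_nu_n)\,dx\longrightarrow\int_{\mathbb R}\Theta\ \int_{\Sigma(u)}\frac{\chi}{|\nabla u|}\,d\mathcal H^{d-1}.$$

*Proof.* (a) On a line parallel to the $j$th axis, integrate $-\operatorname{sgn}(u)\partial_j^2u$ over each component of $\{u\ne0\}$. The total is twice the sum of $|\partial_ju|$ over the zeros of $u$ on that line. Apply (6) and sum over $j$.

(b) By a partition of unity, assume that $\chi$ is supported in a small box on which some $\partial_ju$ does not vanish. Take $u_n$ as the new $j$th coordinate. The left side becomes $\int\Theta(s)W_n(s/t_n)\,ds$, where $W_n(t)=\int_{\{u_n=t\}}\chi/|\nabla u_n|$. The functions $W_n$ converge uniformly to the corresponding function for $u$, which is bounded and continuous. Apply dominated convergence. ∎

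**Lemma 4 (the constant).** *The constant $C_q$ is finite, and it vanishes if and only if $r$ is an even integer. Moreover, $C_\infty=2\pi^2/3$. This value is attained by a function $H_\infty$ with $|H_\infty|\le1$ and $|\operatorname{sgn}s-H_\infty(s)|\le C/(1+s^2)$.*

*Proof.* Let $q<\infty$. Take a real Schwartz function $\omega$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Its moments of positive order vanish. By Taylor's formula, $\omega*J-J$ decays faster than any power, and (3) gives $C_q<\infty$.

Suppose $C_q=0$. By (3), a minimizing sequence has $L^q(-T,T)$ norms bounded by a fixed polynomial in $T$. A subsequence converges weakly in $L^q_{\rm loc}$, and as tempered distributions, to some $H\in\mathcal E$. Lower semicontinuity gives $\phi(s,H(s))=0$, that is, $H=J$. This is possible exactly when $r$ is an even integer.

Now let $q=\infty$. Suppose $H\in\mathcal E$, $|H|\le1$, and $\Theta(s)=|s|-sH(s)$ is integrable. The transform $\hat\Theta(\tau)=\int\Theta(s)e^{-i\tau s}ds$ is continuous. For $|\tau|>1$ it agrees with the transform of $|s|$, namely $-2/\tau^2$. Consequently, for almost every $s$,

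$$0\le2\pi\sum_{j\in\mathbb Z}\Theta(s+2\pi j)=\int_{\mathbb R}\Theta-\sum_{m\ne0}\frac{2e^{ims}}{m^2}.\tag{7}$$

The right side is continuous. Letting $s\to0$ gives $\int\Theta\ge2\pi^2/3$.

Vaaler's function [8] is the odd element of $\mathcal E$ defined by

$$H_\infty(2\pi z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\Big(\sum_{m\ne0}\frac{\operatorname{sgn}m}{(z-m)^2}+\frac2z\Big).$$

For $z>0$,

$$1-H_\infty(2\pi z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\Big(\frac1{z^2}+2\sum_{m\ge1}\frac1{(z+m)^2}-\frac2z\Big).$$

The last factor is twice the error of the trapezoidal rule for $\int_z^\infty t^{-2}dt$. It lies in $[0,z^{-2}]$ and is $O(z^{-3})$. This proves the stated bounds. It also shows that $\Theta(s)=O(s^{-2})$ and that $\Theta$ vanishes on $2\pi\mathbb Z$. The periodization in (7) is then continuous and vanishes at $0$, so $\int\Theta=2\pi^2/3$. ∎

### 3.3 STEP 1: the lower bound

**Proposition 5.** *For $g\in V$, $\ \liminf n^{1+r}G_n(g)\ge C_qI(g)$.*

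*Proof.* Let $p_n$ attain $G_n(g)$. Comparison with $p=0$ shows that $\|p_n\|_q$ is bounded. By Lemma 2(a), $\|p_n\|_K\le Cn^{2d}$.

**One crossing.** Let $y\in\Omega$ and $|v|=1$, with $g(y)=0$ and $c=D_vg(y)\ne0$. Suppose $y+[-\delta,\delta]v\subset\Omega$, and write $\beta_0=\beta(y,v)$. We claim that

$$E:=\liminf n^{1+r}\int_{-\delta}^\delta\phi(g,p_n)(y+tv)\,dt\ \ge\ C_q\,\frac{|c|^r}{\beta_0^{1+r}}.\tag{8}$$

Assume $E<\infty$, and pass to a subsequence that realizes it. Put

$$Y_n(s)=n^{r-1}p_n(y+sv/n),\qquad c_n(s)=n\,g(y+sv/n).$$

Then $|c_n(s)|\le C|s|$ and $c_n(s)\to cs$ locally uniformly. By (2), $\int_{-\delta n}^{\delta n}\phi(c_n,Y_n)\,ds\to E$. Using (3) if $q<\infty$, and $|Y_n|\le1$ if $q=\infty$, we get

$$\|Y_n\|_{L^q(-T,T)}\le CT^{1+r}\qquad(1\le T\le\delta n).\tag{9}$$

A further subsequence converges weak* in $L^q_{\rm loc}$ to a function $Y$ that satisfies the same bounds. By lower semicontinuity,

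$$\int_{\mathbb R}\phi(cs,Y(s))\,ds\le E .$$

We show that $\hat Y$ is supported in $[-\beta_0,\beta_0]$. Let $\beta_0<B<B_1$, and let $\hat\zeta\in C_c^\infty$ be supported in $\{|\tau|\ge B_1\}$. With $m$ from Lemma 2(c), set

$$\tilde Y_n(s)=Y_n(s)\,w_y(y+sv/n)^m .$$

The last factor lies in $[0,1]$ and tends to $1$ locally uniformly. By (9), it follows that $\int_{-\delta n}^{\delta n}\tilde Y_n\zeta\to\int Y\zeta$. Lemma 2(c) also gives

$$|\tilde Y_n^{(j)}(s)|\le Cn^{2d+r}B^j\qquad(|s|\le\delta n,\ j\le\sqrt n).$$

Define $\zeta_j$ by $\hat\zeta_j=(i\tau)^{-j}\hat\zeta$. Then $\zeta_j'=\zeta_{j-1}$, and for every $N$,

$$|\zeta_j(s)|\le C_N(1+j)^NB_1^{-j}(1+|s|)^{-N}.$$

Integrate by parts $k=\lfloor\sqrt n\rfloor$ times, with a fixed $N>2d+r$. This gives

$$\Big|\int_{-\delta n}^{\delta n}\tilde Y_n\zeta\Big|\le Cn^{2d+r}\Big(n^{-N}\sum_{j\ge0}(1+j)^N\Big(\frac B{B_1}\Big)^j+(1+k)^N\Big(\frac B{B_1}\Big)^k\Big)\longrightarrow0 .$$

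Thus $\int Y\zeta=0$, which proves the assertion about $\hat Y$. We can therefore write $Y(s)=J(c/\beta_0)H(\beta_0s)$ with $H\in\mathcal E$. Now (2) gives (8).

**All crossings.** Let $U\subset\Omega$ be open. On each line parallel to $v$, apply (8) to disjoint segments around any finite set of simple zeros of $g$ in $U$. Fubini's theorem, Fatou's lemma and (6) yield

$$\liminf n^{1+r}\int_U\phi(g,p_n)\ge C_q\int_{\Sigma(g)\cap U}f_v\,d\mathcal H^{d-1},\qquad f_v=\frac{|D_vg|^{1+r}}{\beta(x,v)^{1+r}|\nabla g|}.$$

Take a dense sequence of unit vectors $v_j$, and fix $k$. Partition $\Sigma(g)\cap\Omega$ into Borel sets according to which of $f_{v_1},\dots,f_{v_k}$ is largest. Approximate these sets from inside by compact sets, and apply the last inequality on disjoint neighborhoods of the compact sets. We obtain

$$\liminf n^{1+r}G_n(g)\ge C_q\int_{\Sigma(g)\cap\Omega}\max_{j\le k}f_{v_j}\,d\mathcal H^{d-1}.$$

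As $k\to\infty$, the integral increases to $I(g)$. ∎

### 3.4 STEP 2: the upper bound

We call a sequence of functions $u_n$ *resolved* if its distance in $C(K)$ to the complex polynomials of degree at most $n$ is $O(n^{-N})$ for every $N$. We use two further terms for sequences of smooth functions on a ball $U\subset\mathbb R^d$.

- An *amplitude* is a sequence $\alpha_n$, supported in a fixed compact subset of $U$, with $|\nabla^j\alpha_n|\le C_jn^{C+2j/3}$ for $j\ge0$. It is extended by zero outside $U$.
- A *phase* is a uniformly bounded real sequence $\psi_n$ with $|\nabla^j\psi_n|\le C_jn^{2(j-1)/3}$ for $j\ge1$.

#### Which oscillations do polynomials reproduce?

**Lemma 6.** *Let $\alpha_n$ be an amplitude, and let $\psi_n$ be a phase with $|\nabla\psi_n|\le\eta$ on $U$, where $\eta>0$. For every $N$, the function $\alpha_ne^{in\psi_n}$ is within $O(n^{-N})$ on $K$ of a polynomial of degree at most $11R\eta n$. The estimate is uniform over amplitudes and phases with given bounds and support.*

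*Proof.* Put $u=\alpha_ne^{in\psi_n}$. For $|\xi|\ge2\eta n$, the function $\Phi=n\psi_n-\langle\xi,x\rangle$ satisfies $|\nabla\Phi|\ge|\xi|/2$. The field $X=\nabla\Phi/|\nabla\Phi|^2$ therefore satisfies $|\nabla^jX|\le C_j|\xi|^{-1}n^{2j/3}$.

Integrating by parts $k$ times with $e^{i\Phi}=-iX\cdot\nabla e^{i\Phi}$ gives

$$|\hat u(\xi)|\le C_kn^C\big(n^{2/3}/|\xi|\big)^k .$$

These frequencies contribute $O(n^{-N})$ to the Fourier inversion formula.

For $|\xi|\le2\eta n$, replace $e^{i\langle\xi,x\rangle}$ by its Taylor polynomial of degree $k=\lfloor11R\eta n\rfloor$. The error on $K$ is at most

$$\frac{(2R\eta n)^{k+1}}{(k+1)!}\le\Big(\frac{2e}{11}\Big)^{k+1}\le2^{-k}.$$

Since $\int_{|\xi|\le2\eta n}|\hat u|$ grows at most polynomially in $n$, the lemma follows. ∎

Say that $\xi\in\mathbb R^d$ is *reachable* at $x_0\in K$ if it is a finite sum

$$\xi=\sum_jt_j\nabla\theta_j(x_0),\qquad\theta_j=\arccos Q_j,$$

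where $Q_j\in\pi^{k_j}$, $\|Q_j\|_K\le1$, $|Q_j(x_0)|<1$ and $\sum_j|t_j|k_j<1$.

**Lemma 7.**

*(a) If $x_0\in\Omega$ and $\beta^*(x_0,\xi)<1$, then $\xi$ is reachable at $x_0$.*

*(b) If $\partial\Omega$ is differentiable at $x_0\in\partial\Omega$, then every normal vector, of any length, is reachable at $x_0$.*

*(c) If $\xi$ is reachable at $x_0$, there are $\eta>0$ and a ball $U$ centered at $x_0$ with the following property. For every $H\in\mathcal E$, every amplitude $\alpha_n$ on $U$, and every phase with $|\nabla\psi_n-\xi|\le\eta$ on $U$, the sequence $\alpha_nH(n\psi_n)$ is resolved.*

*Proof.* (a) The reachable vectors form a convex set. Since $|D_v\arccos Q|\ge|D_vQ|$, its support function is at least $\beta(x_0,\cdot)$. Polynomials with $|Q(x_0)|=1$ can be ignored here, because their gradient vanishes at the interior point $x_0$. The closure of the set thus contains the unit ball of $\beta^*(x_0,\cdot)$. By convexity, the set itself contains the open unit ball.

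(b) Let $\nu$ be the outer unit normal and let $0<\varepsilon<1$. For small $t>0$, the point $z=x_0+t\nu$ is at distance at least $(1-\varepsilon)t$ from $K$. The quadratic

$$Q(x)=1-\frac{|x-z|^2-(1-\varepsilon)^2t^2}{9R^2}$$

takes values in $[0,1]$ on $K$, and $0<1-Q(x_0)\le2\varepsilon t^2/(9R^2)$. The gradient of $\arccos Q$ at $x_0$ is therefore parallel to $\nu$ and has length at least $1/(3R\sqrt\varepsilon)$. Let $\varepsilon\to0$.

(c) Choose $\eta$ with $33R\eta\le1-\sum|t_j|k_j$. Choose $U$ so that $|Q_j|<1$ and $|\sum t_j\nabla\theta_j-\xi|\le\eta$ on $\overline U$.

Subtract from $H$ a Taylor polynomial $P$ of sufficiently high degree $l-1$. The Paley–Wiener theorem gives

$$H(s)=P(s)+s^l\int_{-1}^1f(\tau)e^{i\tau s}\,d\tau,\qquad f\in L^2(-1,1).$$

Multiplying an amplitude by a power of $n\psi_n$ gives another amplitude. So it suffices to show that $\alpha_ne^{in\tau\psi_n}$ is resolved, uniformly for $|\tau|\le1$.

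Round $n\tau t_j$ toward zero to an integer $m_j$, and put $\Psi_n=\tau\psi_n-\sum(m_j/n)\theta_j$. This is a phase with bounds independent of $\tau$. For large $n$ it satisfies $|\nabla\Psi_n|\le3\eta$ on $U$. We have

$$\alpha_ne^{in\tau\psi_n}=\alpha_ne^{in\Psi_n}\prod_je^{im_j\theta_j},\qquad e^{im\theta_j}=T_{|m|}(Q_j)+\frac im\,T_{|m|}'(Q_j)\sin\theta_j\quad(m\ne0).$$

Expand the product. Each of the boundedly many terms has two factors.

- The first is a polynomial of degree at most $n\sum|t_j|k_j$, bounded on $K$ by a fixed power of $n$.
- The second is $e^{in\Psi_n}$ times an amplitude, into which the factors $\sin\theta_j$ are absorbed.

Lemma 6 approximates the second factor by polynomials of degree at most $33R\eta n$. The total degree is at most $n$. ∎

#### Controlling the degenerate zeros

Fix $g_n\to g$ in $V$. Write $\Sigma=\Sigma(g)$ and $\mu=|\nabla g|\,\mathcal H^{d-1}|_\Sigma$. By Lemma 3(a), $\mu$ is a finite measure. The next lemma gives an approximation whose cost is small wherever $\mu$ is small.

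**Lemma 8.** *There are uniformly bounded real functions $u_n^0$ such that $\chi u_n^0$ is resolved for each $\chi\in C_c^\infty(\mathbb R^d)$, and such that the following holds. For every $\varepsilon>0$ there is $t>0$ for which*

$$\chi\in C_c^\infty,\quad 0\le\chi\le1,\quad\int\chi\,d\mu\le t\quad\Longrightarrow\quad\limsup n^{1+r}\int_{\mathbb R^d}\chi\,\phi(g_n,u_n^0)\le\varepsilon .$$

*If $q=\infty$, then $|u_n^0|\le1$.*

*Proof.* Let $\omega$ be a real radial Schwartz function of integral $1$, with $\hat\omega$ supported in the unit ball. If $q=\infty$, take $\omega\ge0$. Otherwise take $\hat\omega=1$ near $0$. Put

$$h=11R/n,\qquad\omega_h=h^{-d}\omega(\cdot/h),\qquad u_n^0=\omega_h*J(g_n).$$

The Fourier transform of $u_n^0$ is uniformly bounded and supported in $|\xi|\le n/(11R)$. The Taylor argument of Lemma 6 approximates $u_n^0$ on $K$ with degree at most $n/2$ and exponentially small error. Lemma 6 with zero phase approximates $\chi$ with degree at most $n/2$ and error $O(n^{-N})$. Hence $\chi u_n^0$ is resolved.

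**Case $q=\infty$.** Put $f_n=\chi g_n$ and $f=\chi g$. Since $\omega$ is even,

$$\int\chi\,\phi(g_n,u_n^0)=\int\operatorname{sgn}(g_n)\,(f_n-\omega_h*f_n).$$

By Taylor's formula, $h^{-2}(f_n-\omega_h*f_n)\to-\frac12c_\omega\Delta f$ in $L^1(\mathbb R^d)$, where $c_\omega=\int z_1^2\,\omega(z)\,dz$. On $\{f=0\}$ we have $\Delta f=0$ almost everywhere. On $\{f\ne0\}$ we have $\operatorname{sgn}g_n\to\operatorname{sgn}f$. Lemma 3(a) now gives

$$h^{-2}\int\chi\,\phi(g_n,u_n^0)\longrightarrow c_\omega\int_{\Sigma(f)}|\nabla f|\,d\mathcal H^{d-1}=c_\omega\int\chi\,d\mu .$$

The last equality uses that $\nabla\chi=0$ wherever $\chi=0$.

**Case $q<\infty$.** Put $\ell=h|\nabla g_n|+h^2$. We first prove the pointwise estimate

$$\phi(g_n,u_n^0)\le C\ell^r\,(1+|g_n|/\ell)^{-2}.\tag{10}$$

Fix $x$. If $|g_n(x)|\le\ell$, then $|g_n(x-hz)|\le C\ell(1+|z|)^2$. Thus $|u_n^0(x)|\le C\ell^{r-1}$, and (10) follows.

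Otherwise put $T=(|g_n(x)|/\ell)^{1/2}>1$ and $\Gamma(z)=g_n(x-hTz)/g_n(x)$. Then $\Gamma(0)=1$ and $|\nabla\Gamma(0)|\le1$. Since $h^2T^2\le|g_n(x)|\le C$, each derivative of $\Gamma$ of order at least two is bounded, uniformly in $x$ and $n$. So $J(\Gamma)$ has bounded derivatives of all orders on a fixed ball about $0$, and it has uniform polynomial growth on $\mathbb R^d$.

The moments of $\omega$ of positive order vanish. Taylor's formula therefore gives, for every $N$,

$$u_n^0(x)=J(g_n(x))\int\omega(z)J(\Gamma(z/T))\,dz=J(g_n(x))\big(1+O(T^{-N})\big).$$

By (2), $\phi(g_n,u_n^0)\le C\ell^rT^{2r-N}$. Taking $N\ge2r+4$ proves (10).

Fix $\delta\in(0,1)$. We integrate (10) against $\chi$ over three regions, and we use that its right side increases with $\ell$.

*The region $|\nabla g_n|\le h$.* Its contribution is $O(h^{2r})=o(h^{1+r})$, because $r>1$.

*The region $h<|\nabla g_n|\le\delta$.* For $s>0$, integration by parts gives

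$$\int_{\mathbb R^d}|\nabla g_n|^2(1+|g_n|/s)^{-2}=-\int_{\mathbb R^d}\frac{g_n\,\Delta g_n}{1+|g_n|/s}\le Cs .$$

On the set $\rho/2<|\nabla g_n|\le\rho$, with $\rho\ge h$, we have $\ell\le2h\rho$. This set contributes at most $C(h\rho)^r\rho^{-2}h\rho=Ch^{1+r}\rho^{r-1}$. Summing over $\rho=2^{-j}\delta$ gives $Ch^{1+r}\delta^{r-1}$.

*The region $|\nabla g_n|>\delta$.* Here $\ell\le Ch$, and $|\nabla g|\ge\delta/2$ for large $n$. Insert a continuous cutoff that equals $1$ where $|\nabla g|\ge\delta/2$ and is supported where $|\nabla g|\ge\delta/4$. Lemma 3(b) bounds the contribution by $Ch^{1+r}\big(\delta^{-2}\int\chi\,d\mu+o(1)\big)$.

The upper limit in the statement is thus at most $C\delta^{r-1}+C\delta^{-2}\int\chi\,d\mu$, with $C$ independent of $\chi$ and $\delta$. Choose $\delta$ first, and then $t$. ∎

#### Assembling the polynomial

**Proposition 9.** *If $g_n\to g$ in $V$, then $\limsup n^{1+r}G_n(g_n)\le C_qI(g)$.*

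*Proof.* Fix $\varepsilon\in(0,1)$, and take $t$ from Lemma 8. Choose $H\in\mathcal E$ such that $\Theta(s)=\phi(s,H(s))$ has integral at most $C_q+\varepsilon$. If $q=\infty$, take $H=H_\infty$. Put $\sigma(x)=\beta^*(x,\nabla g(x))$ for $x\in\Omega$, and $\sigma=0$ outside $\Omega$.

**The partition.** At $\mathcal H^{d-1}$-almost every point of $\Sigma\cap\partial\Omega$, the boundary is differentiable and $\nabla g$ is normal to it. Indeed, in a boundary chart $g|_{\partial\Omega}$ is Lipschitz, and its gradient vanishes almost everywhere on its zero set. Call these points, and all points of $\Sigma\cap\Omega$, *good*.

Since $\mu$ is finite, we can choose a compact set $S$ of good points and a function $\chi\in C_c^\infty$ such that

$$0\le\chi\le1,\qquad\chi=1\text{ near }K,\qquad\mu(\operatorname{supp}\chi\setminus S)\le t .$$

For $x_0\in S$, define $\kappa$ by $1/\kappa=\sigma(x_0)+\frac\varepsilon2|\nabla g(x_0)|$. By Lemma 7(a) or (b), the vector $\xi=\kappa\nabla g(x_0)$ is reachable at $x_0$. Take $\eta$ and $U$ from Lemma 7(c). Shrink $U$ until, on $U$,

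$$\chi=1,\qquad\nabla g\ne0,\qquad|\kappa\nabla g-\xi|\le\eta/2,\qquad1/\kappa\le\sigma+\varepsilon|\nabla g| .$$

The last condition follows from Lemma 2(b) if $x_0\in\Omega$, and from $\sigma\ge0=\sigma(x_0)$ if $x_0\in\partial\Omega$.

Cover $S$ by finitely many such balls $U_j$, $j\ge1$, with constants $\kappa_j$. Choose nonnegative $\chi_j\in C_c^\infty(U_j)$ whose sum is at most $1$ everywhere and equals $1$ on $S$. Put $\chi_0=\chi-\sum_{j\ge1}\chi_j$. Then $0\le\chi_0\le1$ and $\int\chi_0\,d\mu\le t$.

**The local profiles.** If $q<\infty$, let $\tilde g_n=g_n$. If $q=\infty$, let $\tilde g_n$ be the mollification of $g_n$ at scale $n^{-2/3}$ by an even kernel. In both cases $\tilde g_n$ is a phase, $\tilde g_n\to g$ in $C^1$, and $|\tilde g_n-g_n|\le Cn^{-4/3}$. Set

$$u_n^j=(n\kappa_j)^{1-r}H(n\kappa_j\tilde g_n)\quad(j\ge1),\qquad u_n=\sum_{j\ge0}\chi_ju_n^j .$$

Lemmas 7(c) and 8 show that $u_n$ is resolved. On $K$ the $\chi_j$, $j\ge0$, sum to $1$, so convexity gives

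$$\phi(g_n,u_n)\le\sum_{j\ge0}\chi_j\,\phi(g_n,u_n^j).$$

For $j\ge1$, formula (2) and Lemma 3(b) give

$$n^{1+r}\int\chi_j\,\phi(\tilde g_n,u_n^j)\longrightarrow\kappa_j^{-1-r}\int_{\mathbb R}\Theta\ \int_\Sigma\frac{\chi_j}{|\nabla g|}\,d\mathcal H^{d-1}.$$

When $q=\infty$, we must still replace $\tilde g_n$ by $g_n$. The two have the same sign wherever $|\tilde g_n|\ge1/n$, for large $n$. By convexity of $|\cdot|$ and Lemma 4,

$$\phi(g_n,u_n^j)-\phi(\tilde g_n,u_n^j)\le(\operatorname{sgn}g_n-u_n^j)(g_n-\tilde g_n)\le\frac{Cn^{-4/3}}{1+n^2\tilde g_n^2}.$$

By Lemma 3(b), the integral of the right side against $\chi_j$ is $O(n^{-7/3})=o(n^{-2})$. Adding the contribution of $\chi_0$, we obtain in all cases

$$\limsup n^{1+r}\int_\Omega\phi(g_n,u_n)\le\varepsilon+(C_q+\varepsilon)\int_\Sigma\frac{(\sigma+\varepsilon|\nabla g|)^{1+r}}{|\nabla g|}\,d\mathcal H^{d-1}.\tag{11}$$

**The polynomial.** Taking real parts, choose $p_n\in\pi^n$ with $\|p_n-u_n\|_K=O(n^{-N})$ for every $N$. If $q=\infty$, then $|u_n|\le1$ on $K$. In that case divide $p_n$ by $\max(1,\|p_n\|_K)$, which preserves the error estimate.

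Since $\|u_n\|_K$ grows at most polynomially, replacing $u_n$ by $p_n$ changes the integral on the left of (11) by $O(n^{-N})$ for every $N$. The right side of (11) therefore bounds $\limsup n^{1+r}G_n(g_n)$. Its integrand is at most $C|\nabla g|$, so it tends to $C_qI(g)$ as $\varepsilon\to0$, by dominated convergence. ∎

### 3.5 Final convergence results

**Theorem 10.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz open set, let $1<q\le\infty$ and $r=q'$, and assume H.1–H.3. Then*

$$\boxed{\ \lim_{n\to\infty}n^{1+r}\big(P_n^{q,*}-F^{q,*}\big)=M\,C_q\,\max_{\lambda\in\Lambda}\ \|g_\lambda\|_r^{1-r}\,I(g_\lambda)<\infty .\ }$$

*The limit is positive if and only if $r$ is not an even integer and, for some $\lambda\in\Lambda$, the function $g_\lambda$ has a zero in $\Omega$ at which its gradient does not vanish.*

*Proof.* By H.2, no $g_\lambda$ vanishes identically on $\Omega$. If $g_n\to g\ne0$ in $V$, then $N_n(g_n)\to\|g\|_r$. So (4) and the mean value theorem give

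$$\|g_n\|_r-N_n(g_n)=\big(\|g\|_r^{1-r}+o(1)\big)\,G_n(g_n).$$

Put $\mathcal I(\lambda)=MC_q\|g_\lambda\|_r^{1-r}I(g_\lambda)$. The left inequality in (5) and Proposition 5 show that the lower limit is at least $\sup_\Lambda\mathcal I$.

Next choose a subsequence that realizes the upper limit and along which $\lambda_n\to\lambda^*\in\Lambda$. The right inequality in (5) and Proposition 9 show that the upper limit is at most $\mathcal I(\lambda^*)$. The limit therefore exists, and the supremum is attained at $\lambda^*$. The remaining assertions follow from Lemmas 3(a) and 4. ∎

#### Explicit domains

In [6, 7] the metric is defined with $(\|p\|_K^2-p(x)^2)^{1/2}$ in place of $\|p\|_K$. The two definitions agree. To see this, perturb $p$ so that $\|p\|_K\le1$ and $\arccos p(x)$ is an irrational multiple of $\pi$, and then consider $T_k\circ p$.

For a convex body $K=-K$ with polar body $K^\circ$, it is known [7, Proposition 3.1 and (3.7)] that

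$$\beta(x,v)=\sup_{z\in K^\circ}\frac{|\langle z,v\rangle|}{\sqrt{1-\langle z,x\rangle^2}} .$$

This gives the following values.

| $K$ | $\beta^*(x,\xi)$ |
|---|---|
| $[-1,1]$ | $\sqrt{1-x^2}\,\lvert\xi\rvert$ |
| unit ball | $(\lvert\xi\rvert^2-\langle x,\xi\rangle^2)^{1/2}$ |
| $[-1,1]^d$ | $\sum_j\sqrt{1-x_j^2}\,\lvert\xi_j\rvert$ |

#### Case $q=\infty$

For $C^2$ data satisfying H.2 and H.3, the optimal values converge with error $O(n^{-2})$, whether or not the solution is continuous. On the interval considered in [1], the theorem reads

$$\lim_{n\to\infty}n^2\big(P_n^{\infty,*}-F^{\infty,*}\big)=\frac{2\pi^2M}{3}\max_{\lambda\in\Lambda}\ \sum_{|t|<1,\ g_\lambda(t)=0}(1-t^2)\,|g_\lambda'(t)| .$$

For example, take $\gamma(t)=t$, $M=1$, and the single constraint $\int f=b$ with $|b|<2$. Then $\Lambda=\{b/2\}$, and

$$P_n^{\infty,*}-F^{\infty,*}\sim\frac{\pi^2(4-b^2)}{6n^2}.$$

#### Case $1<q<\infty$

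On the interval, under H.1–H.3, the limit is

$$MC_q\max_{\lambda\in\Lambda}\ \|g_\lambda\|_r^{1-r}\sum_{|t|<1,\ g_\lambda(t)=0}(1-t^2)^{(1+r)/2}\,|g_\lambda'(t)|^r .$$

The optimal solution is a multiple of $J(g_\lambda)$. When $r$ is not an even integer, a simple interior zero of $g_\lambda$ produces a singularity of the form $|t|^{r-1}\operatorname{sgn}t$. Its classical $L^q$ approximation error has order $n^{-(r-1/r)}$. The bound of [1] is proportional to that error, whereas the true order is $n^{-(r+1)}$.

When $r$ is an even integer, the limit in Theorem 10 is zero. The solution is then smooth, and the theorem does not capture the faster decay. In particular, it adds nothing to [1] for $q=2$ on the interval.

## 4. Conclusion

**Results obtained.** Under H.1–H.3, and for $1<q\le\infty$, the rescaled error $n^{1+q'}(P_n^{q,*}-F^{q,*})$ converges on every bounded Lipschitz open set, and (1) gives its limit. Only the regular interior zeros of the switching functions $g_\lambda$ contribute. For $q=\infty$ and $C^2$ data, this answers the first question of [1] with the exact rate and constant.

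**Further research.**

- The case $q=1$, where minimizing sequences may concentrate, is not treated here.
- For finite $q$, we have no closed form for the nonzero constants $C_q$, and we have not sought the least smoothness that the theorem requires.
- When the limit in (1) vanishes, the leading term remains to be found.
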